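\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools,bm,bbm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\Eadd}{\mathcal E_{\mathrm{add}}}
\newcommand{\Eall}{\mathcal E_{\mathrm{all}}}

\begin{document}

\title{Minimax Limits of Adversarially Robust Generalization for Graph Neural Networks:\\ A Polynomial Gap in the Graph Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PAC-Bayesian analyses bound the robust error of a graph convolutional network (GCN), under feature perturbations and arbitrary rewiring, at the rate $1/(\gamma\sqrt m)$ for margin $\gamma$ and $m$ samples. The number of nodes $n$ does not appear. In this paper, we determine how far this rate can be improved for ReLU GCNs of fixed depth at least three and polylogarithmic rank, with an inverse-polylogarithmic feature budget and a margin below an explicit power of $n$. The answer depends on what the learner may output. If it outputs a message passing network with a linear readout, of any depth, width and weight norm, the rate is optimal up to logarithms. For unrestricted learners, the optimal rate is polynomially smaller in $n$, and it is attained by running the trained GCN on one fixed graph in place of the input graph. For even depth at least six, the two sample complexities differ by a factor $\widetilde\Theta(n^{2/3})$, at all margins up to a constant fraction of the largest attainable one. In particular, there are problems that a GCN solves with zero robust error and a margin of optimal order, on which every algorithm returning a message passing network needs $\widetilde\Omega(n^{2/3})$ samples, although polylogarithmically many suffice otherwise.
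\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify a graph by propagating node features along its edges and pooling the resulting states~\cite{GCN,Gilmer}. An adversary can interfere with both the features and the edges~\cite{Nettack}. It is therefore natural to ask how many training graphs are needed before robustness on the sample carries over to new graphs.

Margin-based PAC-Bayesian analysis supplies upper bounds for this question. The spectrally normalized bound of~\cite{NBS} was carried over to GCNs and message passing GNNs (MPGNNs) in~\cite{Liao,Ju}, and to adversarial losses in~\cite{XiaoPAC}. Sun and Lin~\cite{SunLin} treated GNNs under an attack that perturbs the features and replaces the adjacency matrix by an arbitrary one. Liang, Yi, Wen and Jin~\cite{Liang} considered this attack with a per-node feature budget, and stated bounds in which the number of classes takes the place of the hidden width. Their rate is $1/(\gamma\sqrt m)$ for every graph size. They suggested tightening it by bringing in graph structure, as Yi~\cite{YiTopology} does in the standard setting through the norm of a propagated constant signal.

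Less is known about the limits of such improvements. The lower bounds in~\cite{BFT,GRS,Yin,XiaoARC} concern the Rademacher complexity of networks on vector inputs, as does the recent width-free upper bound in~\cite{Shamir}. Schmidt et al.~\cite{Schmidt} proved algorithm-independent robust lower bounds, also for vector inputs. A hard vector problem can be copied onto all nodes of a graph, but rewiring then shrinks its margin by a power of $n$. The resulting lower bound is polynomially far from the rate in~\cite{Liang}.

We show that both ends of this gap are correct, for different kinds of learners. The contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound for every learner that outputs a GNN.}
Even when the target is a GCN of polylogarithmic spectral complexity, no algorithm that returns a GCN or an MPGNN can improve on $1/(\gamma\sqrt m)$ by more than logarithms. The size, norms and activations of the returned network are unrestricted.
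\item \textbf{The optimal rate for unrestricted learners.}
Evaluating the trained network on a fixed graph multiplies the rate by the factor by which that graph attenuates a constant signal. With the most attenuating graph, this is minimax optimal up to logarithms.
\item \textbf{A sharp separation in the graph size.}
Up to logarithms, the ratio of the two sample complexities is at least $n^{4/7}$ at every depth $l\ge3$, and equals $n^{2/3}$ at every even depth $l\ge6$.
\end{itemize}

The closest earlier result is that of Montasser, Hanneke and Srebro~\cite{MHS}, who showed that a robust learner may have to leave the target class. Our lower bound applies to a much larger set of outputs, which for $n=1$ would contain all functions. We also use two known ideas. Concentration of measure produces adversarial examples~\cite{Mahloujifar}, and Fourier expansions represent functions by shallow networks of small norm~\cite{Bruck,Barron}. The main new steps are a network that recognizes the label whenever node features are mixed, and a random-walk estimate showing that an adversary cannot attenuate signals without mixing them.

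Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm. The all-one vector is $\one$. The map $(x)_+=\max\{x,0\}$ and inequalities between vectors act entrywise. The depth $l\ge3$ is fixed, $t=l-1$, and $n\ge2$. The constants $c,c_0,C>0$, and those in asymptotic notation, depend only on $l$. A tilde hides powers of $\ln(nm/\gamma)$.

\subsection{Graph Neural Networks (GNNs)}

A graph is a pair $G=(\bm X,\bm A)$, where $\bm A$ is the adjacency matrix of a simple undirected graph on $n$ nodes and $\bm X\in\mathbb R^{n\times r}$ has rows $\bm x_v$. Clean features satisfy $\|\bm X\|_{2,\infty}\le1$. Let $d_v$ be one plus the degree of $v$, let $\bm D=\operatorname{diag}(d_v)$, and put
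\[
\bm P=\bm D^{-1/2}(\bm I+\bm A)\bm D^{-1/2}.
\]
We consider two classes with labels $y\in\{\pm1\}$. A predictor is a real function $F(G)$, which stands for the difference of the two logits.

\textbf{GCNs.} With $\bm H_0=\bm X$ and a column vector $\bm W_l$, an $l$-layer GCN computes
\[
\begin{aligned}
\bm H_j&=(\bm P\bm H_{j-1}\bm W_j)_+,\qquad 1\le j\le t,\\
F_{\bm w}(G)&=\tfrac1n\one^T\bm H_t\bm W_l .
\end{aligned}
\]
The target class $\mathcal W_r$ consists of all such networks, of any hidden widths, that satisfy
\[
\prod_{j=1}^l\|\bm W_j\|_2\le1,\qquad \max_j\operatorname{rank}(\bm W_j)\le r .
\]

\textbf{Additive predictors.} We call $F$ \emph{additive} if there are real functions $\varphi_1,\dots,\varphi_n$ such that, on the edgeless graph,
\begin{equation}
\label{eq:additive}
F(\bm X,\bm 0)=\sum_{v=1}^n\varphi_v(\bm x_v).
\end{equation}
Nothing is required on other graphs. Every GCN is additive. So is every MPGNN of~\cite{SunLin,Liang}, which has the same readout and the layers
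\[
\bm H_j=\phi_j\bigl(\bm X\bm U_j+\rho_j(\bm P\psi_j(\bm H_{j-1})\bm W_j)\bigr)
\]
with entrywise activations. Indeed, $\bm P=\bm I$ on the edgeless graph, so the nodes are processed separately.

\textbf{Attenuation.} Define
\[
\omega(\bm A)=\tfrac1n\one^T\bm P^{t}\one\in(0,1],\qquad
\omega_*=\min_{\bm A}\omega(\bm A).
\]
The one-step sum $\one^T\bm P\one$ is a version with loops of the Randi\'c index, whose minimum was studied in~\cite{BE}. We also set
\[
\gamma_0=\begin{cases}n^{-1/2},& l\in\{3,4\},\\ n^{-1/3},& l\ge5.\end{cases}
\]

\subsection{Background of PAC-Bayes Analysis}

\textbf{Robust margin loss.} The $\epsilon$-attack of~\cite{Liang} may replace $G$ by any $G'=(\bm X',\bm A')$ with $\|\bm X'-\bm X\|_{2,\infty}\le\epsilon$ and $\bm A'$ arbitrary. The robust margin and its loss are
\[
\begin{aligned}
RM(F,G,y)&=\inf_{G'}\,yF(G'),\\
R_{\mathcal D,\gamma}(F)&=\PP_{(G,y)\sim\mathcal D}\{RM(F,G,y)\le\gamma\}.
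\end{aligned}
\]
The same loss averaged over a sample $S\sim\mathcal D^m$ is $\hat R_{S,\gamma}(F)$.

\textbf{Robust bound for GCNs.} The spectral complexity
$\Phi=\prod_j\|\bm W_j\|_2^2\sum_j\|\bm W_j\|_F^2/\|\bm W_j\|_2^2$
is at most $lr$ on $\mathcal W_r$. For $\epsilon\le1$, Corollary~1 of~\cite{Liang} thus asserts that, with probability $1-\delta$, all $\bm w\in\mathcal W_r$ satisfy
\begin{equation}
\label{eq:source}
R_{\mathcal D,0}(F_{\bm w})\le\hat R_{S,\gamma}(F_{\bm w})
+\mathcal O\Biggl(\sqrt{\frac{r+\ln(m/\delta)}{\gamma^2m}}\Biggr).
\end{equation}
We use \eqref{eq:source} only for comparison. Its derivation treats a linearization in the weights as exact and uses a posterior that depends on the input graph, so we prove the upper bounds we need directly.

\subsection{The Minimax Framework}

A learner maps $S$, possibly at random, to a predictor $\hat F$. Its excess robust error is
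\[
\E R_{\mathcal D,0}(\hat F)-\inf_{\bm w\in\mathcal W_r}R_{\mathcal D,\gamma}(F_{\bm w}).
\]
Let $\Eall$ be the infimum over learners of the supremum of this quantity over $\mathcal D$. Let $\Eadd$ be defined in the same way over learners whose output is always additive.

\section{Robust Generalization Bounds}
\label{sec:main}

We first describe the hard instances and state three lemmas about them. The lower bound and the matching upper bounds follow.

Fix integers $a,k\ge1$. An \emph{address} is a vector $\bm i\in\{\pm1\}^a$. For $\bm z,\bm z'\in\mathbb R^k$, let
\[
\bm x(\bm z,\bm z',\bm i)=\frac12\Bigl(1,\frac{\bm z}{\sqrt k},\frac{\bm z'}{\sqrt k},\frac{\bm i}{\sqrt a}\Bigr),
\]
padded with zeros to length $r$. Draw $\bm z_0,\dots,\bm z_n$ independently and uniformly from $\{\pm1\}^k$, and condition on
\begin{equation}
\label{eq:code}
\langle\bm z_u,\bm z_v\rangle\le k/8,\qquad 1\le u<v\le n .
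\end{equation}
The \emph{marked graph} with address $\bm i$ and mark $y$ has features
\[
\bm x_v=\begin{cases}
\bm x(\bm z_0,\bm z_v,\bm i),& y=+1,\\
\bm x(\bm z_v,\bm z_0,\bm i),& y=-1.
\end{cases}
\]
Thus the mark tells which of the two blocks is shared by all nodes. The \emph{blank graph} with address $\bm i$ has $\bm x_v=\bm x(\bm0,\bm0,\bm i)$ for all $v$. In both cases, the clean adjacency matrix is any fixed one.

\begin{lemma}[Attenuation forces mixing]
\label{lem:walk}
Define
\[
\lambda(\bm A)=\tfrac1n\one^T\bm P^{t-2}\bigl(\bm P^2\one-4\bm P\bm D^{-1/2}\one\bigr)_+ .
\]
Every graph satisfies
\[
\omega(\bm A)\ge2^{-8t-1}\quad\text{or}\quad\lambda(\bm A)\ge2^{-12}\gamma_0 .
\]
In particular, $\omega_*\ge c\gamma_0$, because $\omega(\bm A)\ge\lambda(\bm A)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walk}.
\end{proof}

\begin{lemma}[A robust target network]
\label{lem:target}
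Let $r\ge1+4k+2a$ and $\epsilon\le1/(64\sqrt a)$, and put $\eta_a=1/(14a^22^{a/2})$. For every $\zeta:\{\pm1\}^a\to\{\pm1\}$, there is a GCN $F_\zeta$ in $\mathcal W_r$ such that the following hold for every address $\bm i$ and $y=\zeta(\bm i)$.
\begin{enumerate}
\item Every marked graph $G$ with address $\bm i$ and mark $y$ has
$RM(F_\zeta,G,y)\ge2^{-8l}\min\{\gamma_0,\eta_a\}$.
\item The blank graph $G$ with address $\bm i$ has
$RM(F_\zeta,G,y)\ge\eta_a\omega_*/128$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:target}.
\end{proof}

\begin{remark}
The network $F_\zeta$ is a sum of two parts. A lookup table returns $\zeta(\bm i)$ with strength of order $\eta_a\omega(\bm A')$, which the adversary can reduce by rewiring. A detector reads the mark from mixtures of node features, with strength at least of order $\lambda(\bm A')$, and never has the wrong sign. By Lemma~\ref{lem:walk}, any rewiring that greatly weakens the table activates the detector. This is why $\eta_a$ is not multiplied by $\omega_*$ in part~1.
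\hfill$\square$
\end{remark}

\begin{lemma}[Additive predictors cannot read the mark]
\label{lem:commit}
Let $\epsilon\le1/64$ and $k\ge2\epsilon^{-4}\ln(96nm)$. Every additive predictor $F$ determines a map $\hat\zeta:\{\pm1\}^a\to\{\pm1\}$ with the following property. If $y\ne\hat\zeta(\bm i)$, then the marked graph $G$ with address $\bm i$ and mark $y$ satisfies
\[
\PP\{RM(F,G,y)\le0\}\ge1-\frac1{24m}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:commit}.
\end{proof}

An additive predictor must therefore give up one of the two marks at each address. The learner can find out which one to keep only by seeing that address in the sample.

\begin{theorem}[Lower bound for learners that output a GNN]
\label{thm:lower}
For every $l\ge3$ there are $c_0,c>0$ such that the following holds. Suppose that
\begin{equation}
\label{eq:regime}
\begin{gathered}
0<\gamma\le c_0\gamma_0,\qquad
0<\epsilon\le\frac1{128\sqrt{\ln(1/\gamma)}},\\
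r\ge20\epsilon^{-4}\ln(96nm).
\end{gathered}
\end{equation}
Then
\begin{equation}
\label{eq:lower}
\Eadd\ge c\min\Bigl\{1,\frac1{\gamma\ln^2(1/\gamma)\sqrt m}\Bigr\}.
\end{equation}
Moreover, if $m\le c/(\gamma^2\ln^4(1/\gamma))$, then for every learner with additive output there are $\mathcal D$ and $\bm w\in\mathcal W_r$ with
\[
R_{\mathcal D,\gamma}(F_{\bm w})=0
\quad\text{and}\quad
\E R_{\mathcal D,0}(\hat F)\ge\tfrac15 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Suppose that, for every $\mathcal D$, a bound $R_{\mathcal D,0}\le\hat R_{S,\gamma}+\Gamma$ holds on all of $\mathcal W_r$ with probability $1-\delta$. Minimizing $\hat R_{S,\gamma}$ then gives an additive learner with excess error at most $\Gamma+\delta$, so $\Gamma\ge\Eadd-\delta$. At the largest $\epsilon$ allowed by \eqref{eq:regime}, the rank can be $\mathcal O(\ln^2(1/\gamma)\ln(nm))$. Hence no choice of posterior or sensitivity matrices can improve \eqref{eq:source} by a power of $n$, $m$ or $1/\gamma$. The clean topology in the proof is arbitrary, so a factor computed from the clean graphs, as in~\cite{YiTopology}, cannot do so either.
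\hfill$\square$
\end{remark}

We now turn to predictors that need not be additive. For a fixed adjacency matrix $\bm A$, define the \emph{frozen} network
\[
F^{\bm A}_{\bm w}(\bm X',\bm A')=F_{\bm w}(\bm X',\bm A),
\]
which ignores the edges it is given.

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let $\epsilon,\gamma,\delta\in(0,1)$, and put
\[
\Gamma(x)=C\sqrt{\frac{r^4(1+x^2/\gamma^2)\ln(2r/\gamma)+\ln(2/\delta)}m}.
\]
For every $\mathcal D$ and every fixed $\bm A$, with probability at least $1-\delta$, all $\bm w\in\mathcal W_r$ satisfy
\begin{align}
R_{\mathcal D,0}(F_{\bm w})&\le\hat R_{S,\gamma}(F_{\bm w})+\Gamma(1),\label{eq:upper1}\\
R_{\mathcal D,0}(F^{\bm A}_{\bm w})&\le\hat R_{S,\gamma}(F_{\bm w})+\Gamma(\omega(\bm A)).\label{eq:upper2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The following elementary estimates show how much freezing gains.

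\begin{lemma}[Attenuating graphs]
\label{lem:graphs}
Every $\bm w\in\mathcal W_r$ has robust margin at most $\omega_*$ on every clean graph. Furthermore, $\omega_*\le Cn^{-2/7}$ for all $l\ge3$, and $\omega_*\le Cn^{-1/3}$ for even $l$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

\begin{corollary}[Minimax rates]
\label{cor:rates}
Let $\gamma\le c_0\gamma_0$. Take the largest $\epsilon$ and then the smallest $r$ allowed by \eqref{eq:regime}. Then
\[
\begin{aligned}
\Eadd&=\widetilde\Theta\Bigl(\min\Bigl\{1,\frac1{\gamma\sqrt m}\Bigr\}\Bigr),\\
\Eall&=\widetilde\Theta\Bigl(\min\Bigl\{1,\frac{\omega_*}{\gamma\sqrt m}\Bigr\}\Bigr).
\end{aligned}
\]
The corresponding ratio of sample sizes, $\omega_*^{-2}$, is $\Omega(n^{4/7})$ for every $l\ge3$ and $\Theta(n^{2/3})$ for even $l\ge6$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\begin{remark}
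For even $l\ge6$, Lemma~\ref{lem:graphs} shows that the range $\gamma\le c_0n^{-1/3}$ extends to a constant fraction of the largest possible robust margin. At the top of this range, with $r=\mathcal O(\ln^3n)$, every algorithm returning a GCN or an MPGNN needs $\Omega(n^{2/3}/\ln^4n)$ samples on some realizable problem. By \eqref{eq:upper2}, a frozen network learns every realizable problem to constant accuracy from polylogarithmically many samples.
\hfill$\square$
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under feature perturbations and arbitrary rewiring, the rate $1/(\gamma\sqrt m)$ is optimal up to logarithms for every algorithm that returns a message passing network with a linear readout. The obstruction is that such a network becomes a sum of node scores once the edges are deleted. Replacing the input topology by a fixed graph removes the obstruction and gives the optimal rate for unrestricted learners, which is polynomially better in the graph size.

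Several cases are not settled here. The construction needs two hidden layers, so it does not cover $l=2$. For $l=4$ and for odd $l$, it does not cover margins between $c_0\gamma_0$ and $\omega_*$. The required rank grows as $\epsilon^{-4}$, so the bounds match only when $1/\epsilon$ is polylogarithmic. Finally, our constants are exponential in the depth, and we have not determined the optimal dependence on the rank or on the number of classes.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:walk}}
\label{app:walk}
\begin{proof}
Let $V=\sum_vd_v$. Let $\xi_0,\xi_1,\dots$ be the stationary random walk on the graph with loops. Thus $\PP\{\xi_0=v\}=d_v/V$, and each step is uniform over the closed neighborhood. The walk is reversible, and $(\xi_0,\xi_1)$ is uniform over the $V$ ordered adjacent pairs, loops included. Write $D_j=d_{\xi_j}$. A path $v_0,\dots,v_j$ has probability
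\begin{equation}
\label{eq:path}
\frac{\sqrt{d_{v_0}d_{v_j}}}V\prod_{s=1}^j\bm P_{v_{s-1}v_s}.
\end{equation}
Given $\xi_s$, the paths $(\xi_s,\dots,\xi_0)$ and $(\xi_s,\dots,\xi_{2s})$ are independent and identically distributed. By Jensen's inequality, for $s\ge2$ and any function $g$,
\begin{equation}
\label{eq:reflect}
\E\bigl[g(\xi_0,\xi_2)\,g(\xi_{2s},\xi_{2s-2})\bigr]\ge\bigl(\E g(\xi_0,\xi_2)\bigr)^2 .
\end{equation}

Define $\beta(v)\in[0,1]$ by
\[
\bigl((\bm P^2\one-4\bm P\bm D^{-1/2}\one)_+\bigr)_v=\beta(v)(\bm P^2\one)_v .
\]
By \eqref{eq:path},
\begin{equation}
\label{eq:lambda}
n\lambda(\bm A)=V\,\E\bigl[(D_0D_t)^{-1/2}\beta(\xi_2)\bigr].
\end{equation}
We have $(1-\beta(v))(\bm P^2\one)_v\le4(\bm P\bm D^{-1/2}\one)_v$. Multiply by $\sqrt{d_v}$ and sum over $v$. Since $\bm P$ fixes $\bm D^{1/2}\one$, we obtain
\begin{equation}
\label{eq:missed}
V\,\E\bigl[D_0^{-1/2}(1-\beta(\xi_2))\bigr]\le4n .
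\end{equation}

If at least $n/2$ nodes have $d_v\le256$, then $(\bm P^t)_{vv}\ge d_v^{-t}$ gives $\omega(\bm A)\ge2^{-8t-1}$. Assume from now on that this is not the case. Then $V\E[D_0^{-1}\ind\{D_0>256\}]\ge n/2$. On the event $D_0>256$ we have $D_0^{-1}\le D_0^{-1/2}/16$, so \eqref{eq:missed} yields
\begin{equation}
\label{eq:caught}
V\,\E\bigl[D_0^{-1}\beta(\xi_2)\bigr]\ge n/4 .
\end{equation}
Since $(D_0D_t)^{-1/2}\ge D_0^{-1}n^{-1/2}$, it follows that $\lambda(\bm A)\ge n^{-1/2}/4$. This proves the lemma for $l\in\{3,4\}$. Let now $t\ge4$.

\emph{1) Suppose $V\le256n^{4/3}$.} If $t$ is even, then \eqref{eq:lambda}, \eqref{eq:reflect} and \eqref{eq:caught} give
\[
n\lambda(\bm A)\ge V\,\E\Bigl[\frac{\beta(\xi_2)\beta(\xi_{t-2})}{D_0D_t}\Bigr]\ge\frac{n^2}{16V}.
\]
If $t$ is odd, keep only the walks whose last step is a loop. This step has conditional probability $1/D_{t-1}$, so
\[
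n\lambda(\bm A)\ge V\,\E\Bigl[\frac{\beta(\xi_2)\beta(\xi_{t-3})}{D_0^{1/2}D_{t-1}^{3/2}}\Bigr].
\]
Reversing $(\xi_0,\dots,\xi_{t-1})$ exchanges the two exponents and preserves the numerator. Averaging the two expressions and applying the AM--GM inequality gives
\[
n\lambda(\bm A)\ge V\,\E\Bigl[\frac{\beta(\xi_2)\beta(\xi_{t-3})}{D_0D_{t-1}}\Bigr]\ge\frac{n^2}{16V},
\]
where the last step uses \eqref{eq:reflect} with $2s=t-1\ge4$. In both cases, $\lambda(\bm A)\ge2^{-12}n^{-1/3}$.

\emph{2) Suppose $V>256n^{4/3}$.} At most $\sqrt V/2$ nodes have $d_v>2\sqrt V$. Hence $\xi_0$ and $\xi_1$ are both of this kind with probability at most $1/4$, and $\PP\{D_0\le2\sqrt V\}\ge3/8$. By \eqref{eq:missed},
\[
\E\bigl[\ind\{D_0\le2\sqrt V\}(1-\beta(\xi_2))\bigr]\le4\sqrt2\,nV^{-3/4}\le\tfrac18 .
\]
Thus $g(u,v)=\ind\{d_u\le2\sqrt V\}\beta(v)$ satisfies $\E g(\xi_0,\xi_2)\ge1/4$.

If $t$ is even, then \eqref{eq:lambda} and \eqref{eq:reflect} give
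\[
n\lambda(\bm A)\ge\tfrac{\sqrt V}2\,\E[g(\xi_0,\xi_2)g(\xi_t,\xi_{t-2})]\ge\sqrt V/32 .
\]
If $t$ is odd, let $Y=g(\xi_0,\xi_2)g(\xi_{t+1},\xi_{t-1})$, so that $\E Y\ge1/16$. Reversing $(\xi_0,\dots,\xi_{t+1})$ preserves $Y$ and exchanges $D_1$ and $D_t$. Hence $\E[Y\ind\{D_t\le D_1\}]\ge1/32$. Also,
\[
\E[D_0D_1]\le\frac1V\sum_{u,v}d_ud_v=V,
\]
so $\PP\{D_0D_1>64V\}\le1/64$. As $Y\le\beta(\xi_2)\le1$, we get
\[
\E\bigl[\beta(\xi_2)\ind\{D_0D_t\le64V\}\bigr]\ge\tfrac1{64},
\]
and \eqref{eq:lambda} gives $n\lambda(\bm A)\ge\sqrt V/512$. In both cases, $\lambda(\bm A)\ge n^{-1/3}/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:target}}
\label{app:target}
\begin{proof}
Fix an attacked graph $(\bm X',\bm A')$, and let $\bm P$ and $\bm D$ belong to $\bm A'$. We first describe a network acting on $2\bm X'$ and rescale it at the end.

Write row $v$ of $2\bm P\bm X'$ in blocks as $(b,\bm s,\bm s',\bm e)$, ignoring the padding, and put $p=(\bm P\one)_v$. This row is within Euclidean distance
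\begin{equation}
\label{eq:noise}
2\epsilon p\le p/(32\sqrt a)
\end{equation}
of row $v$ of $2\bm P\bm X$. In particular, $|b-p|\le p/32$ and $|\sqrt a\,e_j-p\,i_j|\le p/32$.

\emph{1) First layer.} Take the $1+4k+2a$ units
\[
(b)_+,\quad(\pm s_j)_+,\quad(\pm s_j')_+,\quad\Bigl(e_j\pm\frac b{2\sqrt a}\Bigr)_+ .
\]
The squares of their inputs sum to $\frac32b^2+2\|\bm s\|_2^2+2\|\bm s'\|_2^2+2\|\bm e\|_2^2$, so $\|\bm W_1\|_2\le\sqrt2$. Linear combinations of these units give $b$ and
\[
\begin{aligned}
\psi&=(\|\bm s\|_1-\|\bm s'\|_1)/\sqrt k,\\
\chi_j&=\sqrt a\Bigl[\Bigl(e_j+\frac b{2\sqrt a}\Bigr)_+-\Bigl(e_j-\frac b{2\sqrt a}\Bigr)_+\Bigr].
\end{aligned}
\]
Since $e_j$ has sign $i_j$ and $|e_j|\ge b/(2\sqrt a)$, we have exactly $\chi_j=b\,\ind\{i_j=1\}$.

Let $\bar b,\bar\psi,\bar\chi_j$ be the values at a node after one more multiplication by $\bm P$. All nodes share the address, so $\bar\chi_j=\bar b\,\ind\{i_j=1\}$.

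\emph{2) Lookup table.} For $J\subseteq\{1,\dots,a\}$, let $n_J$ be the number of $j\in J$ with $i_j=1$. Then $u_J=\sum_{j\in J}\bar\chi_j=\bar b\,n_J$, and
\[
(-1)^{n_J}\bar b=(\bar b)_+-2(u_J)_++4\sum_{q=1}^{a-1}(-1)^{q+1}(u_J-q\bar b)_+ .
\]
This uses $a+1$ second-layer units. Each has an incoming weight vector of norm at most $\sqrt3\,a$ and an outgoing weight of size at most $4$. The products of these two sizes sum to at most $4\sqrt3\,a(a+1)\le14a^2$.

The functions $\bm i\mapsto(-1)^{n_J}$ form an orthonormal basis on the cube. Hence $\zeta(\bm i)=\sum_J\zeta_J(-1)^{n_J}$ with $\sum_J|\zeta_J|\le2^{a/2}$. It follows that $\eta_a\zeta(\bm i)\bar b$ is computed by units whose products sum to at most one. Discard the units with product zero, and rescale the others so that their two sizes are equal. The incoming matrix and the outgoing vector then both have Frobenius norm at most one.

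\emph{3) Detector and remaining layers.} Add two more second-layer units, so that a linear combination of the second layer equals
\begin{equation}
\label{eq:g}
g=\bigl(\bar\psi-\bar b/8\bigr)_+-\bigl(-\bar\psi-\bar b/8\bigr)_++\eta_a\zeta(\bm i)\bar b
\end{equation}
at each node. Write this vector as $\bm g=\bm H_2\bm o$. Then $\|\bm o\|_2^2\le3$ and $\|\bm W_2\|_F^2\le2(4+\frac1{64})+1<10$.

If $l=3$, set $\bm W_3=\bm o$. Otherwise set $\bm W_3=(\bm o,-\bm o)$, $\bm W_j=\bm I_2$ for $3<j<l$, and $\bm W_l=(1,-1)^T$. As $\bm P$ is entrywise nonnegative, the output is $\frac1n\one^T\bm P^{t-2}\bm g$. All ranks are at most $r$, and the product of the spectral norms is at most $\sqrt{2\cdot10\cdot6\cdot2}<16$. Divide $\bm W_l$ by $16$ and use the input $\bm X'$. This gives a network in $\mathcal W_r$ with
\begin{equation}
\label{eq:Fzeta}
F_\zeta(\bm X',\bm A')=\frac1{32n}\one^T\bm P^{t-2}\bm g .
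\end{equation}

\emph{4) Margin on marked graphs.} Exchanging the blocks $\bm s$ and $\bm s'$ reverses the sign of the detector, so it suffices to treat $y=+1$. For the unperturbed features, $\|\bm s\|_1/\sqrt k=p$ and $\|\bm s'\|_1/\sqrt k\le\|\bm s'\|_2\le p$. By \eqref{eq:code} and $\bm P_{vu}\le d_v^{-1/2}$, also
\[
\|\bm s'\|_2^2\le\sum_u\bm P_{vu}^2+\frac{p^2}8\le\Bigl(\frac p2+d_v^{-1/2}\Bigr)^2 .
\]
By \eqref{eq:noise}, the feature perturbation changes $\psi$ by at most $p/16$. Therefore
\[
\psi\ge-p/16\ge-b/8,\qquad \psi-b/8\ge p/4-d_v^{-1/2}.
\]
Multiply both inequalities by $\bm P$. The second term in \eqref{eq:g} vanishes, and
\[
\bm g\ge\tfrac14\bigl(\bm P^2\one-4\bm P\bm D^{-1/2}\one\bigr)_++\tfrac14\eta_a\bm P^2\one .
\]
By \eqref{eq:Fzeta}, $F_\zeta(\bm X',\bm A')\ge(\lambda(\bm A')+\eta_a\omega(\bm A'))/128$. Lemma~\ref{lem:walk} now gives part~1.

\emph{5) Margin on blank graphs.} Here $|\psi|\le p/16\le b/8$, so both detector terms vanish. Hence $yF_\zeta(\bm X',\bm A')\ge\eta_a\omega(\bm A')/128$, which gives part~2.
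\end{proof}

\subsection{Proof of Lemma~\ref{lem:commit}}
\label{app:commit}
\begin{proof}
We use the bounded differences inequality~\cite{McDiarmid}. If a function of $M$ independent variables changes by at most one when one variable changes, then each of its one-sided deviations of size $s$ from the mean has probability at most $e^{-2s^2/M}$.

Apply this to the Hamming distance $\Delta$ from a uniform point of $\{\pm1\}^M$ to a set $E$. Writing $\bar\Delta=\E\Delta$, we get
\begin{equation}
\label{eq:conc}
\begin{aligned}
\PP(E)\,\PP\{\Delta\ge s\}&\le e^{-2(\bar\Delta^2+(s-\bar\Delta)_+^2)/M}\\
&\le e^{-s^2/M}.
\end{aligned}
\end{equation}

Fix $\bm i$, and let $\varphi_v$ be as in \eqref{eq:additive}. Let $\mu_v$ be the smallest median of $\varphi_v(\bm x(\bm z,\bm z',\bm i))$ for uniform $(\bm z,\bm z')\in\{\pm1\}^{2k}$. Set $\hat\zeta(\bm i)=+1$ if $\sum_v\mu_v>0$, and $\hat\zeta(\bm i)=-1$ otherwise. If $y\ne\hat\zeta(\bm i)$, then $y\sum_v\mu_v\le0$, and each set
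\[
E_v=\{(\bm z,\bm z'):y\varphi_v(\bm x(\bm z,\bm z',\bm i))\le y\mu_v\}
\]
has measure at least $1/2$.

Before conditioning on \eqref{eq:code}, the pair of sign vectors at each node is uniform. Apply \eqref{eq:conc} with $M=2k$ and take a union bound. Except with probability $2ne^{-\epsilon^4k/2}$, the pair at every node $v$ is within $\epsilon^2k$ sign changes of $E_v$.

By Hoeffding's inequality, \eqref{eq:code} fails with probability at most $\binom n2e^{-k/128}\le1/2$. After conditioning, the exceptional probability is thus at most $4ne^{-\epsilon^4k/2}\le1/(24m)$.

Changing at most $\epsilon^2k$ signs moves a feature vector by at most $\epsilon$. Outside the exceptional event, the adversary can therefore move every node $v$ into $E_v$ and delete all edges. This gives $yF(\bm X',\bm0)\le y\sum_v\mu_v\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
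\begin{proof}
\emph{1) Parameters.} Put $\kappa=2^{-8l}$. Choose $c_0\le1/e$ so small that $\gamma\le c_0\gamma_0$ implies
\begin{equation}
\label{eq:c0}
\gamma<\min\{\kappa\gamma_0,\ \kappa\eta_1,\ \eta_1\omega_*/128\}.
\end{equation}
This is possible by Lemma~\ref{lem:walk}. The third condition is used in Appendix~\ref{app:rates}.

Let $a\ge1$ be the largest integer with $\kappa\eta_a>\gamma$, and let $N=2^a$. Then $a\le3\ln(1/\gamma)$, so $\epsilon\le1/(64\sqrt a)$. By the maximality of $a$,
\begin{equation}
\label{eq:N}
\sqrt N\ge\frac{\kappa}{320\,\gamma\ln^2(1/\gamma)} .
\end{equation}
Let $k=\lceil2\epsilon^{-4}\ln(96nm)\rceil$. Then $a\le k$ and $r\ge7k$, so Lemmas~\ref{lem:target} and~\ref{lem:commit} apply.

\emph{2) Distributions.} For a table $\zeta$ and $\theta\in(0,1]$, define $\mathcal D_\zeta$ as follows. Draw a uniform address $\bm i$. Set $y=\zeta(\bm i)$ with probability $(1+\theta)/2$, and $y=-\zeta(\bm i)$ otherwise. Then draw a marked graph with address $\bm i$ and mark $y$. Lemma~\ref{lem:target} gives
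\[
R_{\mathcal D_\zeta,\gamma}(F_\zeta)\le(1-\theta)/2 .
\]
Draw $\zeta$ uniformly, and let $\hat\zeta$ be the map that Lemma~\ref{lem:commit} assigns to the learner's output. Averaging over $\zeta$, the sample and the learner's randomness,
\begin{equation}
\label{eq:reduce}
\begin{aligned}
\E R_{\mathcal D_\zeta,0}(\hat F)\ge{}&\frac{1-\theta}2-\frac1{24m}\\
&+\frac\theta N\sum_{\bm i}\PP\{\hat\zeta(\bm i)\ne\zeta(\bm i)\}.
\end{aligned}
\end{equation}

\emph{3) The rate.} We follow Assouad's method~\cite{Tsybakov}. Take $\theta=\frac13\min\{1,\sqrt{N/m}\}$. The law of a graph given $(\bm i,y)$ does not depend on $\zeta$. For two tables that differ at one address, the Kullback--Leibler divergence between the laws of $S$ is therefore
\[
\frac mN\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3m\theta^2}N\le\frac13 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Hence each probability in \eqref{eq:reduce} is at least $1/4$. Since $1/(24m)\le\theta/8$, the excess error is at least $\theta/8$ for some $\zeta$. Together with \eqref{eq:N}, this proves \eqref{eq:lower}.

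\emph{4) The realizable case.} Take $\theta=1$, so that $R_{\mathcal D_\zeta,\gamma}(F_\zeta)=0$. For small $c$, the assumption on $m$ and \eqref{eq:N} give $m\le N/2$. Each address is then absent from $S$ with probability at least $1/2$, and in that case its label is independent of $S$. The right side of \eqref{eq:reduce} is thus at least $\frac14-\frac1{24}>\frac15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
\emph{1) Factorization.} Let $\mathcal G$ be the set of maps $g(\bm x)=(\bm x\bm S)_+\bm O$ from $\mathbb R^r$ to $\mathbb R^r$, of any inner dimension, with $\|\bm S\|_2,\|\bm O\|_2\le1$. These maps are $1$-Lipschitz and positively homogeneous. Give $\mathcal G$ the uniform metric on the unit ball.

By homogeneity, we may assume that $\|\bm W_j\|_2\le1$ for all $j$. For $1<j<l$, the singular value decomposition factors $\bm W_j$ through $\mathbb R^r$ into two contractions. Hence there are $g_1,\dots,g_t\in\mathcal G$, applied row by row, such that
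\[
\bm Z_0=\bm X,\qquad \bm Z_j=g_j(\bm P\bm Z_{j-1}),
\]
and $F_{\bm w}$ is the mean of the first column of $\bm Z_t$.

Put $B=\|\bm X\|_{2,\infty}$. By induction, the vector of row norms of $\bm Z_j$ is at most $B\bm P^j\one$. Replace each $g_j$ by an element of $\mathcal G$ within distance $\alpha$, and call the resulting predictor $\tilde F$. The vector $\bm\Delta_j$ of row errors satisfies
\[
\bm\Delta_j\le\bm P\bm\Delta_{j-1}+\alpha B\bm P^j\one .
\]
Consequently, for all $\bm X$ and $\bm A$,
\begin{equation}
\label{eq:perturb}
|F_{\bm w}(\bm X,\bm A)-\tilde F(\bm X,\bm A)|\le t\alpha B\,\omega(\bm A).
\end{equation}

\emph{2) Covering $\mathcal G$.} We use Maurey's sampling argument~\cite{Barron}. Let $\alpha\le1$. Since $\|\bm S\|_F\le\sqrt r$, each coordinate of $g\in\mathcal G$ has the form $\sqrt r\,\E[\tau(\langle\bm s,\bm x\rangle)_+]$ for a random sign $\tau$ and a random vector $\bm s$ in the unit ball.

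Replace the expectation by the average of $q$ independent copies. By symmetrization and the contraction principle~\cite[Theorem~4.12]{LT}, each of which costs a factor two, the expected uniform error on the unit ball is at most
\[
4\sqrt r\;\E\Bigl\|\frac1q\sum_{j=1}^q\sigma_j\bm s_j\Bigr\|_2\le4\sqrt{r/q},
\]
where the $\sigma_j$ are independent uniform signs. Take $q=\lceil256r^2/\alpha^2\rceil$ and fix a sample attaining this bound. Round each $\bm s_j$ to an $\alpha/(4r)$-net of the unit ball with at most $(12r/\alpha)^r$ points.

Each coordinate now has error at most $\alpha/(2\sqrt r)$, so we obtain a cover of $\mathcal G$ of radius $\alpha/2$. Choosing one element of $\mathcal G$ in each ball that meets it gives an $\alpha$-net inside $\mathcal G$. The logarithm of its size is at most $Cr^4\alpha^{-2}\ln(2r/\alpha)$.

\emph{3) Union bound.} Let $\mathcal A$ be either the set of all adjacency matrices, with $x=1$, or the set $\{\bm A\}$, with $x=\omega(\bm A)$. A superscript $\mathcal A$ indicates that the attacked topology is restricted to $\mathcal A$. Take $\alpha=\min\{1,\gamma/(4tx)\}$.

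Attacked features have $B\le2$. By \eqref{eq:perturb}, every $F_{\bm w}$ has an approximation $\tilde F$, built from the net, whose restricted robust margin differs by at most $\gamma/2$ on every graph. Apply Hoeffding's inequality and a union bound over all such $\tilde F$. With probability at least $1-\delta/2$,
\[
\begin{aligned}
R^{\mathcal A}_{\mathcal D,0}(F_{\bm w})
&\le R^{\mathcal A}_{\mathcal D,\gamma/2}(\tilde F)
\le\hat R^{\mathcal A}_{S,\gamma/2}(\tilde F)+\Gamma(x)\\
&\le\hat R^{\mathcal A}_{S,\gamma}(F_{\bm w})+\Gamma(x)
\le\hat R_{S,\gamma}(F_{\bm w})+\Gamma(x).
\end{aligned}
\]
The two choices of $\mathcal A$ give \eqref{eq:upper1} and \eqref{eq:upper2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graphs}}
\label{app:graphs}
\begin{proof}
The row-norm estimate in Appendix~\ref{app:upper} gives $|F_{\bm w}(\bm X,\bm A')|\le\omega(\bm A')$ for clean $\bm X$. The first claim follows by letting the adversary minimize $\omega(\bm A')$.

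\emph{1) Even $l$.} Let $s=\lfloor n^{1/3}\rfloor$, and take the complete bipartite graph with parts of sizes $s-1$ and $n-s+1$. Then $V\le2sn$, all $d_v\ge s$, and $d_v\ge n/2$ on the first part. Each step of the stationary walk is a loop with probability $n/V$. Since $t$ is odd, a walk without loops has its endpoints in different parts. By \eqref{eq:path},
\[
\omega(\bm A)=\frac Vn\,\E[(D_0D_t)^{-1/2}]\le\frac ts+\sqrt{\frac{8s}n}\le Cn^{-1/3}.
\]

\emph{2) All $l\ge3$.} Take a clique $H$ on $s=\lceil n^{5/7}\rceil$ nodes. Join each node of its complement $L$ to $q=\lfloor n^{1/7}\rfloor$ nodes of $H$, assigned cyclically. Each node of $H$ has at most $nq/s\le s$ neighbors in $L$, so $s\le d_v\le2s$ on $H$.

Let $\bm\nu=\bm D^{1/2}\one$, which is fixed by $\bm P$. Both $s^{-1/2}$ and $n\sqrt q/s^2$ are at most $n^{-5/14}$. Hence the indicator vectors of $H$ and $L$ satisfy
\[
\one_H\le n^{-5/14}\bm\nu,\qquad
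\bm P\one_L\le\frac{\one_L}{q+1}+n^{-5/14}\bm\nu .
\]
Iterating gives $\bm P^t\one\le(q+1)^{-t}\one+3n^{-5/14}\bm\nu$. Finally, $\one^T\bm\nu\le n\sqrt{2q}+s\sqrt{2s}\le Cn^{15/14}$ and $t\ge2$, so $\omega(\bm A)\le Cn^{-2/7}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\label{app:rates}
\begin{proof}
\emph{1) Upper bounds.} Let $\hat{\bm w}$ minimize $\hat R_{S,\gamma}$ over $\mathcal W_r$. Then $\E\hat R_{S,\gamma}(F_{\hat{\bm w}})\le\inf_{\bm w}R_{\mathcal D,\gamma}(F_{\bm w})$. The additive learner returns $F_{\hat{\bm w}}$. The unrestricted learner returns $F^{\bm A}_{\hat{\bm w}}$ for a graph with $\omega(\bm A)=\omega_*$. We have $r=\mathcal O(\ln^2(1/\gamma)\ln(nm))$, and $\gamma\le\omega_*$ by \eqref{eq:c0}. Integrating Theorem~\ref{thm:upper} over $\delta$ gives both upper bounds.

\emph{2) Lower bounds.} The bound on $\Eadd$ is Theorem~\ref{thm:lower}. For $\Eall$, repeat steps 1--3 of Appendix~\ref{app:lower} with blank graphs and $\kappa=\omega_*/128$. The integer $a$ exists by \eqref{eq:c0}, and part~2 of Lemma~\ref{lem:target} supplies the margin.

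The blank graph $G_{\bm i}$ is determined by its address. For an arbitrary predictor $F$, let $\hat\zeta(\bm i)=+1$ if $F(G_{\bm i})>0$, and $\hat\zeta(\bm i)=-1$ otherwise. Then $y\ne\hat\zeta(\bm i)$ implies $RM(F,G_{\bm i},y)\le0$, so \eqref{eq:reduce} holds for every learner. This gives
\[
\Eall\ge c\min\Bigl\{1,\frac{\omega_*}{\gamma\ln^2(1/\gamma)\sqrt m}\Bigr\}.
\]
The estimates of $\omega_*^{-2}$ follow from Lemmas~\ref{lem:walk} and~\ref{lem:graphs}.
\end{proof}

\end{document}
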